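# Sharp Dimension Limits for State-Dependent Coefficient Control and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Stochastic Contraction Metric framework of Tsukamoto, Chung, and Slotine uses a generalized State-Dependent Coefficient (SDC) form, whose matrix is the mean of the Jacobian between the state and its target. Its guarantee assumes that this form is uniformly controllable and that a contraction metric exists. We determine how much survives without the second assumption. For globally Lipschitz systems with a constant input matrix, a uniform Kalman rank condition guarantees mean-square exponential stabilizability exactly up to state dimension 2 when imposed on the Jacobians, 3 when imposed on the SDC form, and 4 when imposed on the convex hull of the Jacobians. One dimension higher, we give in each case an explicit smooth system that passes the test, yet diverges almost surely under every causal controller and arbitrarily weak noise. For tracking arbitrary targets, and for state estimation, the limit for the SDC form is 2.

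**Index Terms:** Controllability, Stochastic control, Observers for nonlinear systems.

## I. Introduction

Many nonlinear controllers are designed by writing the dynamics as a linear system with state-dependent coefficients and checking a rank condition at each state. For $\dot x=f(x)+Bu$ with a target trajectory $(x_d,u_d)$, the Neural Stochastic Contraction Metric (NSCM) framework [1] uses

$$A(x,x_d)=\int_0^1 f_x\big(cx+(1-c)x_d\big)\,dc,\tag{1}$$

which satisfies $f(x)-f(x_d)=A(x,x_d)(x-x_d)$.

Theorem 2 of [1] bounds the mean squared tracking error under two main hypotheses: $(A,B)$ is uniformly controllable, and a matrix inequality for the metric is feasible. Section IV-A of [1] describes global exponential stability as a consequence of the first. If the second could be dropped, a rank test would show that a system can be stabilized before any metric is sampled or any network is trained.

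In this paper we find the dimensions in which the conclusion survives. We also treat a weaker test, which uses only the Jacobians, and a stronger one, which uses all their convex combinations.

| Uniform rank condition on | Conclusion | Holds for all systems iff |
|---|---|---|
| Jacobians | equilibria can be stabilized | $n\le2$ |
| SDC matrices (1) | equilibria can be stabilized | $n\le3$ |
| convex hull of the Jacobians | equilibria can be stabilized | $n\le4$ |
| SDC matrices (1) | bounded targets can be tracked | $n\le3$ |
| SDC matrices (1) | all targets can be tracked | $n\le2$ |
| SDC matrices (1), observability | the state can be estimated | $n\le2$ |

The negative results apply to all causal policies, so no change in the metric, its optimization, or the network can overcome them. They use the logarithm of the size of the state as a clock, which the mean (1) barely detects. The positive results hold because, in low dimensions, an adjoint vector that would obstruct control has no room to circulate.

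*Related Work:* Pointwise rank conditions are standard in state-dependent Riccati equation (SDRE) design [2]. The closest earlier work is by Hammett, Hall, and Ridgely [3]. They showed that pointwise controllability of a factorization $f(x)=A(x)x$ differs in general from true controllability, and they gave positive results for second-order systems. Global results for a class of second-order systems appear in [4]. These works concern a freely chosen factorization about one point. Our counterexamples must pass the test for the canonical factorization at every pair of points, or on the whole convex hull. Theorems 2 and 3 show that these requirements exclude all counterexamples of lower dimension.

Factorizations of the tracking error are also used for learned SDRE control in [5], and the rank of the Jacobian pair is used in [6]. Criteria based on Gramians along trajectories [7] are not pointwise, while the algebraic criteria of [8] require a conewise linear structure. To our knowledge, the thresholds 3 and 4 are new. They resemble the threshold in Kalman's stability problem [9], which concerns Hurwitz Jacobians and has no control input.

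We borrow three classical ideas: the logarithmic spiral map [10], enlargement of the control directions by saturation [11], and the Poincaré–Bendixson theorem for differential inclusions [12]. The forms we need are proved below.

## II. Preliminaries

Norms are Euclidean or induced, $\|\cdot\|_F$ is the Frobenius norm, $e_i$ is the $i$th coordinate vector, and variables in subscripts denote derivatives. The constant $C$ may change from line to line.

### A. Tracking and Three Controllability Tests

We consider

$$dx=(f(x)+Bu)\,dt+G(x,t)\,d\mathcal W,\qquad x\in\mathbb R^n,\tag{2}$$

where $f\in C^1$, $\|f_x\|\le L$, $B$ is constant, $G$ is Lipschitz in $x$, and $\|G\|_F\le g$. A control is *admissible* if it has locally integrable paths and is progressively measurable for a filtration in which $\mathcal W$ is a Wiener process.

A *target* is a solution $(x_d,u_d)$ of the noise-free system on $[0,\infty)$. It is *bounded* if both components are bounded, and an *equilibrium* if both are constant. It is *trackable* if there are $C,\alpha>0$ and a causal state feedback, which may use the whole target, such that

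$$\mathbb E\|x(t)-x_d(t)\|^2\le C\big(g^2+e^{-2\alpha t}\|x(0)-x_d(0)\|^2\big)\tag{3}$$

for all $x(0)$, $G$, and $t$. A trackable equilibrium is called *stabilizable*.

In [1], the feedback is $u=u_d-B^TM(x-x_d)$. The metric $M(x,x_d,t)$ is bounded, is uniformly positive definite, and satisfies

$$\dot M+MA+A^TM-2MBB^TM+\alpha_{gc}I\preceq-2\alpha M.\tag{4}$$

The noise margin $\alpha_{gc}$ is nonnegative, and it is zero for constant $M$. Differentiating $(x-x_d)^TM(x-x_d)$ shows that (4) implies (3) for $G=0$.

Define the compact sets

$$\mathcal A_{\rm jac}=\overline{\{f_x(x)\}}\ \subset\ \mathcal A_{\rm sdc}=\overline{\{A(x,x_d)\}}\ \subset\ \mathcal A_{\rm hull}=\operatorname{conv}\mathcal A_{\rm jac},$$

where $x$ and $x_d$ range over $\mathbb R^n$. All three are connected. The system passes the *Jacobian*, *SDC*, or *hull test* if $(A,B)$ is controllable for every $A$ in the corresponding set. Equivalently, the least singular value of the Kalman matrix is bounded away from zero there. The term "uniformly controllable" is not defined in [1], and we read it in this pointwise sense, as is customary in SDRE design.

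If $B=e_n$ and $A=\begin{bmatrix}P&b\\ *&*\end{bmatrix}$, column operations show that the Kalman determinant equals, up to sign,

$$\Delta(P,b)=\det[b,Pb,\dots,P^{n-2}b],\qquad\text{and}\qquad \Delta(P+\lambda I,b)=\Delta(P,b).\tag{5}$$

In particular, adding an integrator at a single input preserves all three tests.

### B. Rescaling, Escape, and Planar Motion

Fix a bounded target. Then $x_d$ is Lipschitz and stays in a closed ball $D$. The maps

$$\gamma^\zeta(x)=\frac{f(x+\zeta)-f(x)}{\|\zeta\|},\qquad\zeta\ne0,\tag{6}$$

are uniformly equicontinuous on $D$. For $\|\zeta\|\le1$, this follows from the uniform continuity of $f_x$ on compact sets. For $\|\zeta\|\ge1$, the maps are $2L$-Lipschitz.

For $t_0\ge0$ and $r>0$, the rescaled error dynamics have the drift

$$h^{t_0,r}(t,\xi)=\frac{f(x_d(t_0+t)+r\xi)-f(x_d(t_0+t))}{r}.$$

These maps vanish at $\xi=0$ and are $L$-Lipschitz in $\xi$. By (6), they are equicontinuous in $t$ for bounded $\xi$. Their closure $\mathcal F$ under locally uniform convergence is therefore compact.

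**Lemma 1.** *Suppose that for each $h\in\mathcal F$ and each unit vector $\xi_0$, some bounded input steers $\dot\xi=h(t,\xi)+Bu$ from $\xi_0$ to $\{\|\xi\|<1/2\}$ at some time $T\ge1$. Then the target is trackable.*

*Proof.* By Gronwall's inequality, the same time and input work in a neighborhood of $(h,\xi_0)$. By compactness, a finite list $(T_j,u_j)$ serves all pairs.

Given an error $\xi\ne0$ at time $t_0$, take the first $j$ that works for $(h^{t_0,\|\xi\|},\xi/\|\xi\|)$, and apply $u_d+\|\xi\|u_j(\cdot-t_0)$ for time $T_j$. Repeat from the noise-free endpoint, using $u_d$ if the error is zero. This defines an open-loop input that is Borel in $\xi$. Its noise-free error is at most $C_0e^{-\alpha_0(t-t_0)}\|\xi\|$, with $C_0,\alpha_0>0$ independent of $t_0$ and $\xi$.

Choose $T_*$ with $C_0e^{-\alpha_0T_*}\le1/2$, and recompute this input from the actual state at each multiple of $T_*$. Within one period, the noisy and noise-free solutions differ by at most $Cg$ in $L^2$, by the inequalities of Gronwall and Doob. The $L^2$ errors at the sampling times thus satisfy $a_{k+1}\le a_k/2+Cg$, which gives (3). ∎

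Lemma 2 will certify the counterexamples.

**Lemma 2.** *Suppose that $\lambda,c>0$ and a smooth function $V(x,t)$ satisfy $|V|\le c\|x\|$, $c^{-1}\le\|V_x\|\le c$, $\|V_{xx}\|\le c$, and*

$$V_xB=0,\qquad V_t+V_xf\ge\lambda V-c.\tag{7}$$

*If $G=\sigma I$ with $\sigma>0$, then $\|x(t)\|\to\infty$ almost surely, for every initial state and every admissible control. If $G=0$, the same holds whenever $V(x(0),0)>c/\lambda$.*

*Proof.* The case $G=0$ is immediate. Otherwise, put $Z=V-(c+nc\sigma^2/2)/\lambda$. Under any control, $Z$ has drift at least $\lambda Z$ and a diffusion coefficient $\varsigma(t)\in[\sigma/c,\sigma c]$. Let

$$\psi(r)=\int_r^\infty e^{-\lambda s^2/k(s)^2}\,ds,$$

where $k(s)=\sigma c$ for $s\ge0$ and $k(s)=\sigma/c$ for $s<0$. This function is $C^2$, positive, bounded, and strictly decreasing. The drift of $\psi(Z)$ is at most

$$|\psi'(Z)|\,\lambda Z\,\big(\varsigma^2/k(Z)^2-1\big)\le0.$$

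Hence $\psi(Z)$ converges almost surely, and $Z$ has a limit in $[-\infty,\infty]$. The local martingale part of $\psi(Z)$ is bounded below, so its quadratic variation $\int_0^\infty\psi'(Z)^2\varsigma^2dt$ is finite. This excludes a finite limit. Thus $|V|\to\infty$, and so $\|x\|\to\infty$. ∎

The last lemma is a form of the Poincaré–Bendixson theorem.

**Lemma 3.** *Let $S\subset\mathbb R^2$ be compact and convex. Let $\Phi$ be a set-valued map on $S$ with compact graph and nonempty convex values in $\mathbb R^2\setminus\{0\}$. Then no solution of $\dot q\in\Phi(q)$ stays in $S$ for all $t\ge0$.*

*Proof.* Separation and a partition of unity give a continuous $Y:S\to\mathbb R^2$ with $Y(q)^T\zeta\ge1$ for all $\zeta\in\Phi(q)$. Compose $Y$ with the nearest-point projection onto $S$. It becomes a bounded, uniformly continuous field on $\mathbb R^2$ without zeros.

Suppose such a solution exists. It is Lipschitz, and there are integers $t_1<t_2$ with $q(t_2)-q(t_1)$ arbitrarily small. Subtracting a small affine function of $t$ gives a closed curve $\tilde q$ with $Y(\tilde q)^T\dot{\tilde q}\ge1/2$ almost everywhere. On a sufficiently fine inscribed polygon, $Y$ makes an acute angle with each oriented side at every point of that side.

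This property is open, so we may put the vertices in general position. Following the polygon to its first self-intersection yields a simple closed polygon with the same property. At each corner, both adjacent directions lie in the open half-plane determined by $Y$. The winding number of $Y$ along this polygon therefore equals the polygon's turning number, which is $\pm1$. This is impossible for a field without zeros on $\mathbb R^2$. ∎

## III. Controllable SDC Forms without Stabilizability

A time-varying linear system can be uncontrollable even though each frozen pair is controllable. Making it autonomous by appending a state with $\dot\tau=1$ destroys the rank condition. We therefore obtain the clock in another way.

### A. A Clock Hidden from the SDC Form

Let $\rho$ be the convolution of $\max\{1,|s|\}$ with an even smooth probability density supported in $[-1/2,1/2]$. Then $\rho=1$ near zero, $\rho(s)=|s|$ for $|s|\ge2$, $\rho(s)\ge\max\{1,|s|\}$, and $0\le\rho'\le1$ on $[0,\infty)$. For $\lambda\ge1$, define

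$$\tau(w)=\lambda^{-1}\log\rho(\|w\|).$$

Differentiation gives

$$\|w\|\,\|\tau_w\|\le\lambda^{-1},\qquad \lambda\,\tau_ww=1\ \text{ for }\|w\|\ge2.\tag{8}$$

Thus $\tau$ runs at unit speed along $\dot w=\lambda w$ when $\|w\|\ge2$. Yet it is nearly constant on most of any line segment.

**Lemma 4.** *Let $Q$ be a smooth matrix function with $\|Q'\|\le\Gamma$, and let $\|\tilde w\|\le\|w\|$. The mean over the segment $[w,\tilde w]$ of the Jacobian of $\zeta\mapsto Q(\tau(\zeta))\zeta$ is within $3\Gamma/\lambda$ of $Q(\tau(w))$.*

*Proof.* By (8), the Jacobian at $\zeta$ is within $\Gamma/\lambda$ of $Q(\tau(\zeta))$. We may assume $w\ne0$. Put $w^c=(1-c)w+c\tilde w$ and $c_0=\|w\|/(\|w\|+\|\tilde w\|)$. Then

$$|c-c_0|\,\|w\|\le\|w^c\|\le\|w\|.$$

On $(0,\infty)$, the function $\rho$ is nondecreasing and $\rho(s)/s$ is nonincreasing. Hence

$$\lambda\int_0^1|\tau(w^c)-\tau(w)|\,dc\le-\int_0^1\log|c-c_0|\,dc\le1+\log2<2.$$

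Adding the two errors proves the claim. ∎

### B. The Counterexamples

**Theorem 1.** *For every $n\ge4$, there is a smooth $f$ with bounded Jacobian and $f(0)=0$ such that, with $B=e_n$:*

1. *The system passes the SDC test. If $n\ge5$, it passes the hull test.*
2. *For $G=\sigma I$ with any $\sigma>0$, we have $\|x(t)\|\to\infty$ almost surely, for every initial state and every admissible control.*
3. *For $G=0$, all initial states in a nonempty open set diverge under every control. In particular, (4) is infeasible for the target $(0,0)$.*

*Proof.* It suffices to treat $n=4$ and $n=5$. Adding integrators at the input preserves the tests and the hypotheses of Lemma 2.

*Step 1: Periodic data.* We construct smooth periodic $p(\tau)\in\mathbb R^{n-1}$ and $N(\tau)\in\mathbb R^{(n-1)\times(n-1)}$ with

$$p'=Np,\qquad p_1=1,\qquad|p_2|\le2,\qquad|\Delta(-N^T,\,se_1+e_2)|=1\ \text{ for all }s\in\mathbb R.\tag{9}$$

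Write $b=se_1+e_2$. For $n=4$, take

$$p=\begin{bmatrix}1\\ \cos\tau\\ \sin\tau\cos\tau\end{bmatrix},\qquad N=\begin{bmatrix}0&0&0\\ a_1&0&1\\ 1+a_1a_2&0&a_2\end{bmatrix},$$

with $a_1=p_2'-p_3$ and $a_2=2\sin\tau$. The first two rows of $p'=Np$ hold by definition. The last reads $\cos2\tau=1+a_2p_2'=1-2\sin^2\tau$. The rows $b^T$, $b^TN$, $b^TN^2$ are

$$(s,1,0),\qquad(a_1,0,1),\qquad(1+a_1a_2,0,a_2),$$

and their determinant is $1$.

For $n=5$, take

$$p=\begin{bmatrix}1\\ 2\cos\tau\\ \sqrt{4+\sin2\tau-2\sin\tau}\\ \sin\tau\end{bmatrix},\qquad N=\begin{bmatrix}0&0&0&0\\ a_1&0&1&0\\ a_2&0&0&1\\ 1&0&-a_2&a_1\end{bmatrix},$$

with $a_1=p_2'-p_3$ and $a_2=p_3'-p_4$. Again only the last row of $p'=Np$ needs checking:

$$1-a_2p_3+a_1p_4=1-p_3p_3'+p_2'p_4=1-(\cos2\tau-\cos\tau)-2\sin^2\tau=\cos\tau.$$

The rows $b^TN^j$, $0\le j\le3$, are

$$(s,1,0,0),\qquad(a_1,0,1,0),\qquad(a_2,0,0,1),\qquad(1,0,-a_2,a_1).$$

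Add $a_2$ times the second row to the last, and subtract $a_1$ times the third. The result is $(1,0,0,0)$, so the determinant has modulus $1$ for all real $a_1,a_2,s$. This $N$ is affine in $(a_1,a_2)$. The determinant identity therefore also holds for every convex combination of the matrices $N(\tau)$.

*Step 2: The system.* Write $x=(w,v)\in\mathbb R^{n-1}\times\mathbb R$, and let $f=(F,0)$ with

$$F(w,v)=\lambda w-N(\tau(w))^Tw+ve_2+\Big[3\big(\rho(v)-1\big)+\lambda^{-1/2}\big(\rho(\|w\|)-1\big)\Big]e_1.\tag{10}$$

This map is smooth and vanishes at zero, and its Jacobian is bounded by (8). All constants in the estimates below are independent of $\lambda$.

By Lemma 4, every SDC matrix has blocks

$$P=\lambda I-N(\tau)^T+O(\lambda^{-1/2}),\qquad b=se_1+e_2,\qquad|s|\le3,$$

for some $\tau$, with an error uniform in the two endpoints. By (5) and (9), its Kalman determinant has modulus $1+O(\lambda^{-1/2})$. For $n=5$, Step 1 gives the same estimate for convex combinations. This proves 1) for large $\lambda$.

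*Step 3: The obstruction.* Let $V=p(\tau(w))^Tw$. Then $V_xB=0$ and

$$V_w=p^T+(p'^Tw)\tau_w=p^T+O(\lambda^{-1}).$$

We have $\|p\|\ge1$. The first two derivatives of $\tau$ decay as $\|w\|^{-1}$ and $\|w\|^{-2}$. Hence $V$ satisfies the size bounds of Lemma 2 for large $\lambda$.

From (9) and $p_2v\ge-2\rho(v)$, we obtain

$$p^TF\ge\lambda V-p'^Tw+\rho(v)+\lambda^{-1/2}\rho(\|w\|)-4.$$

From (8) and $\|F-\lambda w\|\le C(\rho(v)+\rho(\|w\|))$, we obtain

$$(p'^Tw)\,\tau_wF\ge p'^Tw-C-C\lambda^{-1}\big(\rho(v)+\rho(\|w\|)\big).$$

The terms $p'^Tw$ cancel in the sum, leaving

$$V_xf\ge\lambda V-C+(1-C\lambda^{-1})\rho(v)+(\lambda^{-1/2}-C\lambda^{-1})\rho(\|w\|).$$

Thus (7) holds for large $\lambda$. Since $V(se_1)=s$, the function $V$ is unbounded above. Lemma 2 now gives 2) and 3). ∎

**Example 1.** The Jacobian test fails in dimension three for a simpler reason. Let $x=(z,v)\in\mathbb C\times\mathbb R$ and

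$$\dot z=(1+i)z+e^{iv}-1,\qquad\dot v=u.$$

Every Jacobian has $\Delta=|ie^{iv}|^2=1$. However, $V=\operatorname{Re}(e^{-it}z)$ satisfies $\dot V\ge V-2$. Lemma 2 gives conclusions 2) and 3) of Theorem 1. Integrators extend the example to every $n\ge3$.

## IV. Stabilizability in Low Dimensions

We now show that none of these examples can be realized with fewer states.

### A. The SDC Test

**Theorem 2.** *Every bounded target is trackable in each of the following cases:*

1. *The system passes the Jacobian test and $n-\operatorname{rank}B\le1$.*
2. *The system passes the SDC test and $n\le3$.*

*Proof.* The case $\operatorname{rank}B=n$ is trivial. Otherwise, an orthogonal change of state and a change of input give $\xi=(z,v)$ and $B=[0\ \ I]^T$. It remains to treat $\dim z=1$ under the Jacobian test, and $(\dim z,\dim v)=(2,1)$ under the SDC test. Let $F(t,z,v)$ be the $z$-component of $h^{t_0,r}$.

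We regard $v$ as the input. A *relaxed control* is a measurable family of probability measures on $\{\|v\|\le R\}$, indexed by $t$, and $\langle\cdot\rangle$ denotes the corresponding average. For dynamics and costs as regular as ours, three standard facts hold [13]: an optimal relaxed control exists; for almost every $t$, it is concentrated on the minimizers of the Hamiltonian; and its trajectory is a uniform limit of trajectories of ordinary controls.

*Claim: There are $T\ge1$ and $R$, independent of $t_0$ and $r$, such that a relaxed control steers $\dot z=\langle F(t,z,v)\rangle$ from any $\|z(0)\|\le1$ to $z(T)=0$.*

The claim implies the theorem. Indeed, all these trajectories lie in a fixed compact set, on which a given $h\in\mathcal F$ is approximated by some $h^{t_0,r}$. Approximate the relaxed control for the latter by an ordinary control. Approximate that control in $L^1$ by a smooth $v$ with the prescribed $v(0)$ and with $v(T)=0$. A bounded input $u$ realizes this $v$ in the system with drift $h$. By Gronwall's inequality, $\|\xi(T)\|<1/2$ if the approximations are close enough, and Lemma 1 applies.

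*Step 1: An optimal control problem.* The time $T$ will be fixed independently of a small $\varepsilon>0$. Constants may depend on $T$, but not on $\varepsilon$, $t_0$, $r$, or $z(0)$. Take $R=\varepsilon^{-2}$ and minimize

$$\|z(T)\|+\varepsilon\int_0^T\langle\|v\|^2\rangle\,dt.$$

The control $v=0$ costs at most $e^{LT}$. The optimum therefore satisfies

$$\int_0^T\langle\|v\|\rangle\,dt+\sup_{t\le T}\|z(t)\|\le C\varepsilon^{-1/2}.\tag{11}$$

Suppose that $z(T)\ne0$. The adjoint vector solves $\dot p=-\langle F_z\rangle^Tp$ with $p(T)=z(T)/\|z(T)\|$, so $e^{-LT}\le\|p\|\le e^{LT}$. The optimal measures are concentrated on minimizers of

$$H(v)=p^TF(t,z,v)+\varepsilon\|v\|^2.$$

Comparison with $v=0$ shows that each minimizer has $\varepsilon\|v\|\le L\|p\|$. For small $\varepsilon$ it is therefore interior, and $F_v^Tp=-2\varepsilon v$. With $q=p/\|p\|$, (11) gives

$$\int_0^T\langle\|F_v^Tq\|\rangle\,dt\le C\varepsilon^{1/2}.\tag{12}$$

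If $\dim z=1$, the Jacobian test bounds $\|F_v\|$ away from zero. Then (12) is contradictory for $T=1$ and small $\varepsilon$, which proves the claim in this case.

*Step 2: The adjoint rotates.* Now let $\dim z=2$, $P=F_z$, and $b=F_v$. By compactness and connectedness, $\det[b,Pb]\ge\delta>0$ everywhere, after reflecting the $z$-plane if necessary. Let $J$ be the rotation by $\pi/2$. The angle $\theta$ of $q$ satisfies

$$\dot\theta=\langle\omega\rangle,\qquad\omega=-q^TPJq=\det[Jq,PJq].$$

Write $b=\beta Jq+(q^Tb)q$, where $|\beta|\le L$. Bilinearity gives $\beta^2\omega\ge\delta-2L^2|q^Tb|$. Hence $\omega\ge\kappa:=\delta/(2L^2)$ whenever $|q^Tb|\le\delta/(4L^2)$. Since always $\omega\ge-L$, we have $\omega\ge\kappa-C|q^Tb|$ everywhere. By (12),

$$\theta(T)-\theta(0)\ge\kappa T-C\varepsilon^{1/2}.\tag{13}$$

*Step 3: A large input prevents the rotation.* Put $\ell=\varepsilon^{-3/4}$ and $a(t)=F(t,0,\ell)/\ell$. The inequality $\langle H\rangle\le H(\ell)$ gives

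$$-q^Ta\le\frac{L\,(2\|z\|+\langle|v|\rangle)}{\ell}+\frac{\varepsilon\ell}{\|p\|}.$$

Together with (11), this yields

$$\int_0^T\max\{0,-q^Ta\}\,dt\le C\varepsilon^{1/4}.\tag{14}$$

The vector $a(t)$ is the $z$-component of $\gamma^{r\ell e_3}(x_d(t_0+t))$. For $s>0$, the $z$-component of $\gamma^{se_3}(x)$ is the block $b$ of $A(x+se_3,x)$. The SDC test bounds its norm below by some $c>0$. By uniform equicontinuity, it has a continuous angle on the ball $D$ whose oscillation is at most some $\Omega$, independent of $s$.

Fix $T=\max\{1,(\Omega+2\pi+1)/\kappa\}$. For small $\varepsilon$, (13) shows that the angle from $a$ to $q$ gains at least $2\pi$. Thus $q=-a/\|a\|$ at some time. The function $q$ is $L$-Lipschitz, and $a$ has a modulus of continuity independent of $\varepsilon$, $t_0$, and $r$. Hence $q^Ta\le-c/2$ on a subinterval of $[0,T]$ of fixed positive length. This contradicts (14) for small $\varepsilon$, so $z(T)=0$. ∎

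### B. The Hull Test

**Theorem 3.** *If the system passes the hull test and $n-\operatorname{rank}B\le3$, then every equilibrium is stabilizable.*

*Proof.* For an equilibrium, each $h\in\mathcal F$ is independent of time. Its mollification $h^\eta$ at scale $\eta$ satisfies $\|h^\eta-h\|\le L\eta$. The Jacobians of $h^\eta$ lie in $\mathcal A_{\rm hull}$, since they are limits of averages of Jacobians of $f$. Suppose that the hypothesis of Lemma 1 fails for some $(h,\xi_0)$.

*Step 1: Directions of fast motion.* Let $K$ consist of the vectors $d$ with the following property: for all $\xi$, $s\ge0$, and $\epsilon>0$, a bounded input steers $\dot\xi=h(\xi)+Bu$ from $\xi$ to within $\epsilon$ of $\xi+sd$ in time at most $\epsilon$. By concatenation, $K$ is a closed convex cone. It contains $\operatorname{Im}B$. Put

$$U=K\cap(-K),\qquad K^*=\{p:\ p^Td\ge0\text{ for all }d\in K\}.$$

Then $K^*$ spans $U^\perp$, and $\dim U^\perp\le3$.

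We first show that

$$\zeta_j\in U,\quad\|\zeta_j\|\to\infty,\quad h(\zeta_j)/\|\zeta_j\|\to d\qquad\Longrightarrow\qquad d\in K.\tag{15}$$

Starting from $\xi$, translate by $\zeta_j$, follow $h$ for time $s/\|\zeta_j\|$, and translate by $-\zeta_j$. The translations can be made arbitrarily fast and accurate. During the middle stage the displacement is bounded uniformly in $j$, so the velocity is $h(\zeta_j)+O(1)$. The total displacement tends to $sd$, which proves (15).

*Step 2: An adjoint trajectory in $K^*$.* Fix $T\ge1$ and consider

$$\dot\xi=h(\xi)+k(t),\qquad\xi(0)=\xi_0,\qquad k\in L^2([0,T];K).$$

Replace the primitive of $k$ by its piecewise constant interpolation on a fine grid. The resulting motion alternates flows of $h$ with translations in $K$, and its endpoint tends to $\xi(T)$ by Gronwall's inequality. The original system can thus approach $\xi(T)$ at times at least $T$. Hence $\|\xi(T)\|\ge1/2$ for all $k$. After replacing $h$ by $h^\eta$ with $\eta$ small, we still have $\|\xi(T)\|\ge1/4$ for all $k$.

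For this smooth system, $\|\xi(T)\|+\varepsilon\|k\|_{L^2}^2$ has a minimizer by weak compactness. Varying $k$ in the directions of $K$ gives

$$p+2\varepsilon k\in K^*\ \text{ a.e.},\qquad\dot p=-A(t)^Tp,\qquad\|p(T)\|=1,$$

where $A(t)\in\mathcal A_{\rm hull}$ is the Jacobian along the optimal trajectory. Comparison with $k=0$ gives $\|\varepsilon k\|_{L^2}=O(\varepsilon^{1/2})$.

Let $\varepsilon\to0$ along a sequence for which $p$ converges uniformly and $A$ converges weakly-$*$. The limit of $A$ takes values in $\mathcal A_{\rm hull}$ by convexity. Now normalize $\|p(0)\|=1$ and let $T\to\infty$ in the same way. We obtain

$$\dot p=-A(t)^Tp,\qquad A(t)\in\mathcal A_{\rm hull},\qquad p(t)\in K^*\setminus\{0\},\qquad t\ge0.\tag{16}$$

In particular, $U\ne\mathbb R^n$.

*Step 3: $K\ne U$.* Suppose that $K=U$. By (15), the $U^\perp$-component of $h^1(\zeta)$ is $o(\|\zeta\|)$ on $U$. Average the Jacobian of $h^1$ over balls in $U$ centered at zero, and let the radius tend to infinity. By the divergence theorem, any limit $A\in\mathcal A_{\rm hull}$ satisfies $AU\subset U$. Since $\operatorname{Im}B\subset U\ne\mathbb R^n$, this contradicts the hull test.

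*Step 4: Reduction to the plane.* Let $S$ be the set of unit vectors in $K^*$. For $q\in S$, define

$$\Phi(q)=\big\{-(I-qq^T)A^Tq:\ A\in\mathcal A_{\rm hull},\ A^Tq\in U^\perp\big\}.$$

This map has compact graph and convex values. No value contains zero, because $q$ would then be a left eigenvector of $A$ with $q^TB=0$.

The values are also nonempty. By (15), $q^Th^1(\zeta)+\epsilon\|\zeta\|$ tends to infinity as $\|\zeta\|\to\infty$ in $U$, so it attains a minimum on $U$. There the Jacobian $A$ of $h^1$ satisfies $\operatorname{dist}(A^Tq,U^\perp)\le\epsilon$. Letting $\epsilon\to0$ gives an element of $\Phi(q)$.

The trajectory (16) lies in $U^\perp$, and so does its derivative. Thus $q=p/\|p\|$ solves $\dot q\in\Phi(q)$ in $S$ for all $t\ge0$.

Finally, choose $q_0\in S$ in the relative interior of $K^*$. Within the unit sphere of $U^\perp$, the set $S$ is the intersection of the hemispheres $\{q^Td\ge0\}$ over all nonzero $d\in K\cap U^\perp$. This family is nonempty by Step 3. Each hemisphere omits $-q_0$, since $q_0^Td>0$. Stereographic projection from $-q_0$ therefore maps each of them onto a closed ball in a space of dimension at most two. It maps $S$ onto a compact convex set, and its differential carries $\Phi$ to a map as in Lemma 3. The image of $q(t)$ contradicts that lemma. ∎

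The following corollary collects the results on equilibria.

**Corollary 1.** *Passing the Jacobian, SDC, or hull test guarantees that all equilibria are stabilizable, for all $n$-dimensional systems (2), if and only if $n\le2$, $n\le3$, or $n\le4$, respectively.*

*Proof.* Each test forces $\operatorname{rank}B\ge1$. Sufficiency then follows from Theorems 2 and 3. Necessity follows from Example 1 and Theorem 1. ∎

## V. Arbitrary Targets and State Estimation

### A. Control

The targets in [1] need not be bounded. Allowing all targets lowers the threshold by one.

**Theorem 4.** *If $n\le2$ and the system passes the SDC test, then (4) has a constant solution for every $\alpha>0$, and every target is trackable.*

*For every $n\ge3$, some smooth system passing the SDC test has a target for which (4) is infeasible. For this target, $\sup_t\mathbb E\|x-x_d\|^2=\infty$ under every admissible control whenever $G=\sigma I$ with $\sigma>0$.*

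*Proof.* The first part is a standard high-gain argument. If $\operatorname{rank}B=n$, a large multiple of $I$ solves (4). Otherwise $n=2$, and we may assume that $\operatorname{Im}B=\mathbb Re_2$ and $A_{12}\ge\delta>0$ on $\mathcal A_{\rm sdc}$. Put

$$W=\begin{bmatrix}1&-k\\-k&k^2+1\end{bmatrix}\succ0,\qquad k=\frac{L+\alpha+1}{\delta}.$$

The $(1,1)$ entry of $AW+WA^T+2\alpha W$ is at most $-2$, and the other entries are bounded. By the Schur complement, for large $\nu$,

$$AW+WA^T+2\alpha W-2\nu BB^T\preceq0\quad\text{for all }A\in\mathcal A_{\rm sdc}.\tag{17}$$

Thus $M=\nu W^{-1}$ solves (4). Itô's formula for $(x-x_d)^TM(x-x_d)$ gives (3).

For $n=3$, let $x=(z,v)\in\mathbb C\times\mathbb R$ and

$$\dot z=(1+i)z+\beta(v),\qquad\dot v=u,\qquad\beta(v)=ve^{i\log\rho(v)}.$$

The two maps $\zeta\mapsto\zeta e^{\pm i\log\rho(|\zeta|)}$ of $\mathbb C$ are mutually inverse and $2$-Lipschitz. Every difference quotient $b$ of $\beta$ therefore has $|b|\ge1/2$. Since $\Delta=|b|^2$, the system passes the SDC test.

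Take any target with $v_d=e^{t+2}$. For $v\ge2$ we have $\beta'(v)=(1+i)v^i$, so $\frac{d}{dt}\beta'(v_d)=i\beta'(v_d)$. Define

$$V=\operatorname{Im}\frac{z-z_d}{\beta'(v_d)},\qquad r=\operatorname{Im}\frac{\beta(v)-\beta(v_d)}{\beta'(v_d)}.$$

Then $dV=(V+r)\,dt+(\sigma/\sqrt2)\,d\widetilde{\mathcal W}$ for a scalar Wiener process $\widetilde{\mathcal W}$.

The linear term in $r$ vanishes, and $|r|\le C(v-v_d)^2/v_d$. For $|v-v_d|\le v_d/2$, this follows from Taylor's theorem and $|\beta''(v)|=\sqrt2/v$. For other $v$, it follows from the Lipschitz bound on $\beta$.

Suppose that $\Lambda=\sup_t\mathbb E\|x-x_d\|^2$ is finite. Integrating $d(e^{-s}V)$ from $t$ to infinity gives

$$\mathbb E\left|V(t)+\frac{\sigma}{\sqrt2}\int_t^\infty e^{t-s}\,d\widetilde{\mathcal W}(s)\right|\le C\Lambda e^{-t}.\tag{18}$$

The stochastic term is a centered Gaussian of variance $\sigma^2/4$, independent of $V(t)$. The left side is thus at least $\sigma/\sqrt{2\pi}$ for every $t$, which is impossible for $\sigma>0$.

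For $\sigma=0$, feasibility of (4) would give $\Lambda\le C\|x(0)-x_d(0)\|^2$. With the initial error $(i\epsilon\beta'(v_d(0)),0)$, inequality (18) at $t=0$ becomes $\epsilon\le C\epsilon^2$. This is false for small $\epsilon>0$. Integrators extend the example to $n>3$. ∎

### B. Estimation

Consider (2) with $u=0$ and a measurement $y\,dt=C_yx\,dt+D_y\,d\mathcal W_2$. Here $C_y$ and $D_y$ are constant, and $\mathcal W_2$ is an independent Wiener process. Corollary 1 of [1] assumes uniform observability together with a metric inequality.

**Corollary 2.** *Suppose that $(A,C_y)$ is observable for all $A\in\mathcal A_{\rm sdc}$. If $n\le2$, a constant-gain observer satisfies*

$$\mathbb E\|x-\hat x\|^2\le C\big(g^2+\|D_y\|_F^2+e^{-2\alpha t}\|x(0)-\hat x(0)\|^2\big).$$

*For every $n\ge3$, some smooth system satisfying the hypothesis has no estimator that converges on all trajectories, even without noise.*

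*Proof.* For $n\le2$, apply the construction of (17) to $(A^T,C_y^T)$ and use the gain $\nu W^{-1}C_y^T$. Itô's formula for $(x-\hat x)^TW(x-\hat x)$ gives the bound.

For $n=3$, take $\lambda=6$, the state $(w,y)\in\mathbb C\times\mathbb R$, the output $y$, and

$$\dot w=(\lambda+i)w,\qquad\dot y=\operatorname{Im}\big(e^{-i\tau(w)}w\big).$$

Apply Lemma 4 with $Q=(-\sin\tau,\cos\tau)$. The mean $c$ of the gradient of the second right-hand side over any segment has $\|c\|\ge1/2$. The observability determinant has modulus $\|c\|^2$, so the hypothesis holds.

Along $w(t)=e^{(\lambda+i)(t+1)}$ we have $\tau=t+1$, and hence $\dot y=0$. With $y(0)=0$, this unbounded trajectory has the same output as the zero trajectory. No estimator can converge to both. Adding integrators at the output treats $n>3$. ∎

## VI. Discussion and Concluding Remarks

The examples do not contradict Theorem 2 or Corollary 1 of [1], which assume that a metric exists. They show that this assumption cannot be removed, even for smooth autonomous systems with one input or output and additive noise. They also show that the stability claim of [1, Sec. IV-A], read as a consequence of the pointwise rank condition alone, fails for equilibria from dimension four and for general targets from dimension three. Testing every convex combination of Jacobians delays the failure for equilibria by exactly one dimension.

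The feedbacks of Theorems 2 and 3 are sampled-data laws, and their constants come from compactness. We have not shown that they can be replaced by a feedback of the form used in [1]. Whether the SDC test makes (4) feasible for every bounded target in dimension three remains open.
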